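# MINIMAX RATES FOR THE EFFECT OF A HIDDEN CONTINUOUS TREATMENT UNDER UNKNOWN MEASUREMENT ERRORS OF FINITE ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many treatments are doses that are never recorded exactly. We study the conditional dose-response curve when only an unbiased surrogate and a proxy of the dose are observed, and both error laws are unknown and may change with the dose. Such curves are identified by the spectral argument of Hu and Schennach, but to our knowledge their optimal rate of estimation was unknown. We assume ignorability, conditionally independent measurements, and an outcome or auxiliary marker whose mean increases strictly with the dose. We show that the spectral problem then reduces to a linear instrumental-variable equation, and we derive an estimator that fits neither error law. Let the curve and the marker mean have smoothness $s>1$, and let the surrogate and proxy be ill-posed of integer orders $\alpha,\beta\ge2$. Without covariates, the minimax sup-norm rate is, up to logarithms,
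$$n^{-s/(2\beta+1+\max\{2s,\,2\alpha+1\})}.$$
With $d$ continuous covariates and $s>\alpha+(d+3)/2$, it is exactly $(\log n/n)^{s/(2s+2\beta+d+1)}$. For smooth enough curves, one therefore attains the rate of deconvolution with a known proxy error law, and the order of the surrogate does not affect the rate.

## 1 INTRODUCTION

Individualized decisions often concern how much of a treatment to give. The amount actually received, such as a nutrient intake or an exposure, is usually seen only through imperfect measurements. Their errors are seldom classical: spread and skewness vary with the true dose, and there may be no validation sample from which to learn them.

For a hidden *binary* treatment, the Latent Causal Forest (Anonymous, n.d.) estimates heterogeneous effects from a surrogate and a proxy. It localizes a score of Zhou & Tchetgen Tchetgen (2024) that multiplies a function of the surrogate, a function of the proxy and an outcome residual. Each of the first two factors is an unbiased indicator of one treatment level. Identification rests on a matrix with separated eigenvalues, and the guarantees assume convergence rates for the latent nuisance functions.

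These ingredients are unavailable for a continuous dose. The matrix becomes an operator with continuous spectrum (Hu & Schennach, 2008), so there is no eigenvalue gap. A dose level has no unbiased indicator, and a product of two approximate indicators would inherit the ill-posedness of both measurements.

Our starting point is that only one factor of the product has to localize. The proxy factor selects the dose level, while the surrogate factor can be the bridge of a smooth function. Under the assumptions of Sections 2 and 3, this gives three results.

1. **A linear equation.** The dose at which the marker mean reaches a given level is the intercept of a linear conditional moment restriction (Lemma 3.4).
2. **The known-error rate without knowing the errors.** A balancing estimator attains $(\log n/n)^{s/(2s+2\beta+d+1)}$ if $s>\alpha+(d+3)/2$, or if $d=0$ and $s>\alpha+1/2$. This rate is optimal even when the surrogate is the sharper measurement.
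3. **An elbow.** If $d=0$ and $1<s\le\alpha+1/2$, the minimax exponent is $s/(2\alpha+2\beta+2)$. Without covariates, the exponent is thus determined for every $s>1$.

### 1.1 RELATED WORK

**Classical error in a continuous treatment.** For additive independent error with a known law of order $\beta$, the kernels of Stefanski & Carroll (1990) give the optimal regression exponent $s/(2s+2\beta+1)$ (Fan & Truong, 1993). Huang & Zhang (2023) treat causal dose-response curves under additive error. Unknown error laws can be handled with repeated measurements (Hausman et al., 1991; Schennach, 2004; Delaigle et al., 2008), and Kato et al. (2021) recast Kotlarski's identity as linear moment restrictions. These methods need at least one additive error independent of the dose. We need none.

**Nonclassical error and hidden treatments.** Identification is due to Hu (2008) for discrete regressors and to Hu & Schennach (2008) for continuous ones. The latter paper does not require monotonicity. It analyzes sieve likelihood estimation of a finite-dimensional parameter, but gives no minimax rate for the curve. Influence functions are available for latent variables with finite support (Zhou & Tchetgen Tchetgen, 2024; Egami & Shin, 2026; Guo et al., 2026). Guo et al. leave the continuous version of their weights open.

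**Heterogeneous effects and inverse problems.** Kennedy et al. (2024) and Hou & Li (2026) obtain minimax rates for an observed binary treatment. We borrow bridge functions from proximal inference (Miao et al., 2018), and adversarial moment criteria from Ghassami et al. (2022) and Bennett et al. (2022). Balancing weights follow Zubizarreta (2015) and Hirshberg & Wager (2021). Our order conditions play the role of link conditions in nonparametric instrumental regression (Newey & Powell, 2003; Chen & Reiss, 2011). We have not seen the linear reduction, or the reflection used in our lower bound, elsewhere.

## 2 PROBLEM STATEMENT

### 2.1 SETUP

Let $T\in[0,1]$ be the hidden dose, let $X\in[0,1]^d$ be the covariates, and put $V=(T,X)$. The case $d=0$ also describes one stratum of a discrete covariate. We observe $n$ independent copies of $(Y,S,A,Z,X)$. Here $Y\in[0,1]$ is the outcome, $A\in\mathbb R$ is the surrogate and $Z\in\mathbb R$ is the proxy. The *marker* $S\in[0,1]$ is usually $Y$ itself, but it may be a transformation of $Y$ or a second outcome.

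The targets are
$$m(t,x)=\mathbb E[Y(t)\mid X=x],\qquad \tau(t,t',x)=m(t,x)-m(t',x),$$
for arguments in $\mathcal V_0=[1/4,3/4]^{1+d}$.

The Hölder norm $\|\cdot\|_{C^\sigma}$ bounds all derivatives of order below $\sigma$ and the Hölder constants of the highest ones, which are Lipschitz constants when $\sigma$ is an integer. We fix a constant $K$. Constants denoted by $C$, or hidden in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $(s,\alpha,\beta,d,K)$.

**Assumption 2.1 (Consistency and ignorability).** $Y=Y(T)$, and the process $\{Y(t)\}$ is independent of $T$ given $X$.

**Assumption 2.2 (Smoothness).** For some $s>1$, $m$ extends to $\mathbb R^{1+d}$ with $\|m\|_{C^s}\le K$.

In particular, $\mathbb E[Y\mid V]=m(V)$.

### 2.2 CAUSAL EFFECTS WITH A KNOWN ERROR LAW

A bar denotes conditional expectation given the hidden dose and covariates:
$$\bar g(V)=\mathbb E[g(A,X)\mid V],\qquad \bar h(V)=\mathbb E[h(Z,X)\mid V].$$
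If the law of $(Z,V)$ were known, one could choose a weight $h$ for which $\bar h$ acts as a kernel of bandwidth $b$ at $v_0$, and report the sample mean $\mathbb E_n[hY]$. For an error of order $\beta$, this weight is $b^{-\beta}$ times as large as an ordinary kernel. The uniform error is then of order $b^s+\xi_b$, where
$$\xi_b=b^{-\beta}\sqrt{\frac{\log n}{nb^{1+d}}}.\tag{1}$$
The best bandwidth gives $(\log n/n)^{s/(2s+2\beta+d+1)}$. This is our benchmark.

## 3 DOSE-RESPONSE ESTIMATION WITH BALANCING WEIGHTS

### 3.1 IDENTIFICATION WITH A HIDDEN DOSE

**Assumption 3.1 (Conditional independence).** $(Y,S)$, $A$ and $Z$ are mutually independent given $V$.

**Assumption 3.2 (Unbiased surrogate).** $\mathbb E[A\mid V]=T$ and $\mathbb E[e^{|A|/K}\mid V]\le K$.

**Assumption 3.3 (Relevance).** The function $\mu(v)=\mathbb E[S\mid V=v]$ extends to $\mathbb R^{1+d}$ with $\|\nabla\mu\|_{C^{s-1}}\le K$ and $\partial_t\mu\ge1/K$.

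For $\theta\in[0,1]$, let $t_\theta(x)$ solve $\mu(t_\theta(x),x)=\theta$. When $S=Y$, this is the inverse dose-response curve. The next lemma is conditional on $X=x$, which we suppress.

**Lemma 3.4 (Linear identification).** *Let Assumptions 3.1–3.3 hold, and let $t_\theta$ lie in the support of $T$. Suppose that $\mathbb E[u(T)\mid Z]=0$ implies $u(T)=0$ almost surely for bounded $u$. Suppose also that some integrable $g_\theta(A)$ satisfies $\bar g_\theta(t)=(t-t_\theta)/(\mu(t)-\theta)$, extended continuously at $t_\theta$. Then $t_\theta$ is the only number $c$ for which*
$$\mathbb E\big[A-c-(S-\theta)g(A)\mid Z\big]=0\tag{2}$$
*has an integrable solution $g$ with $\bar g$ bounded.*

The proof is in Appendix A. Equation (2) is linear in $(c,g)$ and contains only observed variables. Testing it against $h(Z)$ produces the product $h(Z)g(A)(S-\theta)$, as in the binary score. The difference is that $\bar g_\theta$ is the reciprocal of a divided difference of $\mu$. It is a bounded $C^{s-1}$ function that does not concentrate anywhere.

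### 3.2 CONDITIONS ON THE MEASUREMENT ERRORS

Fix integers $\alpha,\beta\ge2$. Informally, an error has order $\alpha$ if averaging over it gains $\alpha$ derivatives and undoing it costs $\alpha$ derivatives. A Laplace error has order two.

For continuous $g(a,x)$, define
$$\|g\|_\alpha=\inf\Big\{\sum_{j=0}^{\alpha}\|\zeta_j\|_{C^{s-1}}:\ g=\sum_{j=0}^\alpha\partial_a^j\zeta_j,\ \ \zeta_j=0\text{ for }|a|>K\Big\},$$
with derivatives in the sense of distributions. In one variable we also use the $L^1$ Sobolev norms
$$\|g\|_{W^{1/2}}=\|g\|_{L^1}+\iint\frac{|g(a)-g(a')|}{|a-a'|^{3/2}}\,da\,da',\qquad \|\varphi\|_{W^{\alpha+1/2}}=\sum_{j=0}^\alpha\|\varphi^{(j)}\|_{W^{1/2}}.$$

**Assumption 3.5 (Surrogate of order $\alpha$).**

(a) Whenever $\|g\|_\alpha<\infty$, we have $\|\bar g\|_{C^{s-1}([0,1]^{1+d})}\le K\|g\|_\alpha$.

(b) Every $\varphi\in C_c^\infty((-1,2)^{1+d})$ has a bridge $g$ with $\bar g=\varphi$ on $[0,1]^{1+d}$ and $\|g\|_\alpha\le K\|\varphi\|_{C^{s-1}}$. If $d=0$, this bridge also satisfies $\|g\|_{W^{1/2}}\le K\|\varphi\|_{W^{\alpha+1/2}}$.

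A *$b$-bump at $x_0$* is a function
$$k(z,x)=b^{-1-d}\kappa\Big(\frac{z-z_0}{b},\frac{x-x_0}{b}\Big),$$
where $|z_0|\le K$, $\kappa$ is supported in $[-1,1]^{1+d}$, and $\|\kappa\|_{C^{\beta+d+1}}\le1$. Let $\mathcal H_b(x_0)$ consist of the finite sums $\sum_ic_i\partial_z^{j_i}k_i$ of such bumps, with $j_i\le\beta$ and $\sum_i|c_i|\le K$.

**Assumption 3.6 (Proxy of order $\beta$).** The density of $(Z,X)$ is at most $K$. If $d=0$, so is the density of $(A,Z)$. For every $b\le1/8$ and $v_0=(t_0,x_0)\in\mathcal V_0$:

(a) If $h=\partial_z^jk$, with $k$ a $b$-bump at $x_0$ and $j\le\beta$, then $\mathbb E|\bar h(V)|\le K$.

(b) Some $h\in\mathcal H_b(x_0)$ satisfies
$$\max_{|\nu|<s}\big|\mathbb E[\bar h(V)(V-v_0)^\nu]-\mathbb I\{\nu=0\}\big|\le Kb^s,\qquad \mathbb E\big[|\bar h(V)|\,|V-v_0|^s\big]\le Kb^s.$$

Part (b) says that the weight of Section 2.2 exists, although we do not know it. It also serves as the overlap condition. Section 4 gives examples.

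### 3.3 ESTIMATING THE CURVE WITHOUT NUISANCE MODELS

A subpopulation with a single dose and covariate value shows no association between marker and surrogate. We look for a weight with this property. The weights are signed, so the converse needs proof, and Lemma 3.7 supplies it.

The class of test functions depends on $d$.

- If $d\ge1$, put $N_b=1$, $\mathcal G=\{g:\|g\|_\alpha\le1\}$ and $g^\flat=g$.
- If $d=0$, put
$$N_b=1+\sum_{j\ge0:\,2^{-j}\ge b}(1+j)2^{j(\alpha+1/2-s)},\qquad \mathcal G=\{g:\|g\|_\alpha\le1,\ \|g\|_{W^{1/2}}\le N_b\}.$$
Let $g^\flat$ be the average of $g$ on dyadic intervals of length $2^{-J}$, where $2^{-J}$ is the smallest power of two not below $\log n/(nb)$.

The *imbalance* of $(h,\theta)$ at $v_0=(t_0,x_0)$ is
$$\Delta(h,\theta)=\sup_{g\in\mathcal G}\big|\mathbb E[h\,(S-\theta)\,g]\big|+\big|\mathbb E[hA]-t_0\big|+\max_{|\nu|<s}\big|\mathbb E[h\,(X-x_0)^\nu]-\mathbb I\{\nu=0\}\big|.\tag{3}$$
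For $d=0$, the last term is $|\mathbb E h-1|$. Define $\widehat\Delta$ by replacing $\mathbb E$ with $\mathbb E_n$ and $g$ with $g^\flat$.

**Algorithm 1.** At each point $v_0$ of a grid of mesh $b^s$ in $\mathcal V_0$:

1. Find $(\hat h,\hat\theta)\in\mathcal H_b(x_0)\times[0,1]$ that minimizes $\widehat\Delta$ to within $b^s$.
2. Set $\hat m(v_0)=\mathbb E_n[\hat hY]$, clipped to $[0,1]$.

Elsewhere, use the value at the nearest grid point.

For fixed $\theta$, step 1 is a convex problem in $h$, so the only nonconvex search is over one scalar. Choosing the pair from a countable dense set makes the estimator measurable.

### 3.4 THEORETICAL ANALYSIS

Let $\mathcal P$ be the set of laws satisfying Assumptions 2.1, 2.2, 3.1–3.3, 3.5 and 3.6. The first result replaces spectral perturbation theory. It says that any balanced weight acts on smooth functions like a point mass at the target.

**Lemma 3.7 (Balance implies localization).** *For $P\in\mathcal P$, $v_0\in\mathcal V_0$ and $b$ below a fixed constant:*

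*(i) The infimum of $\Delta$ over $\mathcal H_b(x_0)\times[0,1]$ is at most $Cb^s$.*

*(ii) For every $(h,\theta)$ in this set and every $u$ with $\|u\|_{C^s}\le1$,*
$$\big|\mathbb E[h\,u(V)]-u(v_0)\big|\le C\{\Delta(h,\theta)+b^s\}.$$

**Lemma 3.8 (Sampling error).** *Let $P\in\mathcal P$, $b\le1/8$ and $nb^{1+d}\ge\log^4n$. Suppose that $d=0$ or $s>\alpha+(d+3)/2$. For large $n$, with probability at least $1-1/n$,*
$$|\widehat\Delta(h,\theta)-\Delta(h,\theta)|+|(\mathbb E_n-\mathbb E)[hY]|\le CN_b\,\xi_b$$
*simultaneously for all grid points, all $h\in\mathcal H_b(x_0)$ and all $\theta\in[0,1]$.*

The proofs are in Appendices B and C. Define the minimax risk
$$\mathcal R_n=\inf_{\tilde m}\sup_{P\in\mathcal P}\mathbb E_P\sup_{v\in\mathcal V_0}|\tilde m(v)-m(v)|.$$

**Theorem 3.9 (Minimax rates).** *Let $\alpha,\beta\ge2$ be integers, let $s>1$, and let $K$ be large enough in terms of $(s,\alpha,\beta,d)$. For all large $n$:*

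*(i) If $s>\alpha+(d+3)/2$, or if $d=0$ and $s>\alpha+1/2$, then*
$$\mathcal R_n\asymp\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+2\beta+d+1}}.$$

*(ii) If $d=0$ and $s\le\alpha+1/2$, then*
$$n^{-\frac{s}{2\alpha+2\beta+2}}\lesssim\mathcal R_n\lesssim\Big(\frac{\log^5n}{n}\Big)^{\frac{s}{2\alpha+2\beta+2}}.$$

*Algorithm 1 attains both upper bounds. The lower bounds hold already for binary $Y$ with $S=Y$. The same bounds hold for estimating $\tau$ in sup norm.*

The proof is in Appendix D.

Part (i) matches the benchmark of Section 2.2. It also shows that the two measurements have different roles. If $\alpha<\beta$, an additive surrogate error of known law would allow the faster Fan–Truong exponent with $\alpha$ in place of $\beta$. That gain is impossible over $\mathcal P$. The surrogate fixes the scale of the dose, and the proxy determines the rate.

In part (ii), two laws can have opposite bumps of width $n^{-1/(2\alpha+2\beta+2)}$ in their curves and still be statistically indistinguishable. For $s<\alpha+1/2$, this makes the rate polynomially slower than the benchmark.

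## 4 EXAMPLES

### 4.1 ERRORS THAT DEPEND ON THE DOSE

Appendix D.2 verifies the order conditions for a family of additive errors. For a nonclassical example, start a diffusion with generator $c(a,x)\partial_a^2$ at $T$, and let $A$ be its position at an independent standard exponential time. Suppose that the unknown function $c$ is smooth, has bounded derivatives, and is bounded above and away from zero.

The diffusion is a martingale, so $A$ is unbiased, but its spread and skewness generally vary with the dose. Dynkin's formula gives the bridge $g=\varphi-c\,\partial_a^2\varphi$. The conditional density is a Green's function, smooth on either side of $a=t$ with a kink there. Thus $\alpha=2$.

If $V$ has a smooth positive density, an independent diffusion of the same kind gives a proxy with $\beta=2$. The proxy may have an unknown bounded smooth drift, since it need not be unbiased.

### 4.2 THE ELBOW FOR ERRORS OF ORDER TWO

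Table 1: Rate exponents for $\alpha=\beta=2$ and $d=0$.

| Smoothness $s$ | 3/2 | 2 | 5/2 | 3 | 4 |
|---|---|---|---|---|---|
| Known-error benchmark | 3/16 | 2/9 | 1/4 | 3/11 | 4/13 |
| Minimax over $\mathcal P$ | 3/20 | 1/5 | 1/4 | 3/11 | 4/13 |

## 5 DISCUSSION

With an unbiased surrogate and a monotone marker, recovering the effect of a hidden dose is a linear inverse problem for each marker level. For errors of finite order and sufficiently smooth curves, it can be solved at the known-error rate of the proxy without estimating any latent distribution.

Several questions remain. For $d\ge1$, we have not determined the rate when $s\le\alpha+(d+3)/2$. Theorem 3.9(ii) has a logarithmic gap. The estimator uses $(s,\alpha,\beta,K)$, and we give neither a limit distribution nor a numerical study. Gaussian-type errors, nonmonotone markers and violations of ignorability are outside our model.

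## A PROOF OF LEMMA 3.4

By Assumptions 3.1 and 3.2, the left side of (2) equals
$$\mathbb E\big[T-c-(\mu(T)-\theta)\bar g(T)\mid Z\big].$$
This vanishes for $(c,g)=(t_\theta,g_\theta)$, and $|\bar g_\theta|\le K$.

Conversely, if (2) holds, completeness gives $t-c=(\mu(t)-\theta)\bar g(t)$ for almost every dose $t$. Let $t$ approach $t_\theta$ through such values. Since $\bar g$ is bounded, $c=t_\theta$. ∎

## B PROOF OF LEMMA 3.7

Assumptions 3.1 and 3.2 give
$$\mathbb E[h(S-\theta)g]=\mathbb E[\bar h\,(\mu-\theta)\,\bar g],\qquad \mathbb E[hA]=\mathbb E[\bar hT].\tag{4}$$
By Assumption 3.6(a), $\mathbb E|\bar h|\le K^2$ for every $h\in\mathcal H_b(x_0)$.

**Part (i).** Take the weight $h$ of Assumption 3.6(b) and $\theta=\mu(v_0)$. The last two terms of (3) are $O(b^s)$, since $s>1$.

Let $g\in\mathcal G$. Taylor's theorem and Assumption 3.5(a) give
$$\mu(v)-\theta=p_1(v-v_0)+O(|v-v_0|^s),\qquad \bar g(v)=p_2(v-v_0)+O(|v-v_0|^{s-1}),$$
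where the polynomials have bounded coefficients and $p_1(0)=0$. The product $(\mu-\theta)\bar g$ is therefore a polynomial of degree below $s$ with no constant term, plus $O(|v-v_0|^s)$. By (4) and Assumption 3.6(b), the first term of (3) is $O(b^s)$.

**A division step.** We claim that for $\|u\|_{C^s}\le1$ and $\theta\in[0,1]$ there is $g\in C\mathcal G$ such that
$$\sup_{[0,1]^{1+d}}\big|u(t,x)-u(t_\theta(x),x)-(\mu(t,x)-\theta)\bar g(t,x)\big|\le Cb^s.\tag{5}$$
By the implicit function theorem, $t_\theta$ has bounded $C^s$ norm on bounded sets. Also $|t_\theta|\le K+1$ on $[0,1]^d$. Write
$$Df(t,x)=\int_0^1\partial_tf\big(t_\theta(x)+\rho(t-t_\theta(x)),x\big)\,d\rho=\frac{f(t,x)-f(t_\theta(x),x)}{t-t_\theta(x)}.$$
Fix $\chi\in C_c^\infty((-1,2)^{1+d})$ equal to one on the unit cube.

*Case $d\ge1$.* Since $D\mu\ge1/K$, the function $\varphi=\chi\,Du/D\mu$ has bounded $C^{s-1}$ norm. On the unit cube, $(\mu-\theta)\varphi=u-u(t_\theta(x),x)$. A sufficiently fine mollification preserves the norm bound and changes $\varphi$ by at most $b^s$. Its bridge from Assumption 3.5(b) satisfies (5).

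*Case $d=0$.* Mollify $u$ and $\mu$ at scale $r$, using a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\lceil s\rceil$ vanish. Call the results $u_r$ and $\mu_r$. They are within $O(r^s)$ of $u$ and $\mu$. There is a fixed dyadic $r_0\le1/2$ such that $\mu_r'\ge1/(2K)$ for $r\le r_0$. Put
$$\varphi_r=\chi\,Du_r/D\mu_r.$$
Then $\|\varphi_r\|_{C^{s-1}}\le C$, and on $[0,1]$,
$$\{\mu_r-\mu_r(t_\theta)\}\varphi_r=u_r-u_r(t_\theta).$$
So the bridge of $\varphi_r$ satisfies the inequality in (5) for the dyadic $r\in[b,2b)$. It remains to show that this $\varphi_r$ has $W^{\alpha+1/2}$ norm $O(N_b)$.

For dyadic $r\le r_0/2$, let $w$ be $u_r-u_{2r}$ or $\mu_r-\mu_{2r}$. Then $|w^{(j)}|\lesssim r^{s-j}$ for each fixed $j\ge0$. Use the integral formula for $D$ when $|t-t_\theta|\le r$, and the quotient formula otherwise. This gives
$$|(Dw)^{(j)}(t)|\lesssim\frac{r^{s-j}}{r+|t-t_\theta|}.$$
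Now
$$\varphi_r-\varphi_{2r}=\chi\Big\{\frac{D(u_r-u_{2r})}{D\mu_r}-\frac{Du_{2r}\,D(\mu_r-\mu_{2r})}{D\mu_r\,D\mu_{2r}}\Big\},$$
and every factor other than $Dw$ has $j$th derivative $O(r^{-j})$. Hence
$$\|(\varphi_r-\varphi_{2r})^{(j)}\|_{L^1}\lesssim r^{s-j}\log(1/r).$$

For any smooth compactly supported $f$, we have $\|f(\cdot+e)-f\|_{L^1}\le\min(2\|f\|_{L^1},|e|\,\|f'\|_{L^1})$. Integrating against $|e|^{-3/2}$ yields
$$\|f\|_{W^{1/2}}\lesssim\|f\|_{L^1}+\big(\|f\|_{L^1}\|f'\|_{L^1}\big)^{1/2}.\tag{6}$$
Therefore $\|\varphi_r-\varphi_{2r}\|_{W^{\alpha+1/2}}\lesssim r^{s-\alpha-1/2}\log(1/r)$. The norm of $\varphi_{r_0}$ is bounded, and summing over dyadic scales down to $b$ gives $O(N_b)$. This proves the claim.

**Part (ii).** Put $\epsilon=\Delta(h,\theta)+b^s$. Mult## B PROOF OF LEMMA 3.7, CONTINUED

**Part (ii).** Put $\epsilon=\Delta(h,\theta)+b^s$. Multiply the function inside (5) by $\bar h$ and take expectations. By (4) and $\mathbb E|\bar h|\le K^2$,
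$$\mathbb E[h\,u(V)]=\mathbb E[\bar h\,u(t_\theta(X),X)]+O(\epsilon).$$
The function $x\mapsto u(t_\theta(x),x)$ has bounded $C^s$ norm, and $\bar h$ vanishes unless $\|X-x_0\|_\infty\le b$. Taylor expansion and the last term of (3) give
$$\mathbb E[h\,u(V)]=u(t_\theta(x_0),x_0)+O(\epsilon).\tag{7}$$

Apply (7), after rescaling, to a smooth bounded function equal to $t$ for $|t|\le K+1$. By (4), the left side is $\mathbb E[hA]=t_0+O(\epsilon)$. Thus $|t_\theta(x_0)-t_0|\lesssim\epsilon$. Every $u$ in the statement is Lipschitz, so substituting this in (7) completes the proof. ∎

## C PROOF OF LEMMA 3.8

We use a standard maximal inequality. Let $w$ be a fixed function with $|w|\le1$, $\mathbb Ew^2\lesssim\sigma^2$ and $n\sigma^2\ge\log n$. Let $\mathcal F$ be a uniformly bounded class whose log covering numbers in sup norm are $O(\varepsilon^{-p})$ for some $p<2$. For every fixed $c>0$, with probability at least $1-n^{-c}$,
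$$\sup_{f\in\mathcal F}|(\mathbb E_n-\mathbb E)[wf]|\le C_c\,\sigma\sqrt{\log n/n}.\tag{8}$$
Indeed, symmetrization and Dudley's bound make the expected supremum $O(\sigma/\sqrt n)$, and Talagrand's inequality gives (8). A $C^r$ ball on a bounded box in $\mathbb R^q$ has $p=q/r$. See Giné & Nickl (2016, Chapters 2–4). All union bounds below involve polynomially many events.

By linearity, it suffices to treat the generators $h=\partial_z^jk$. For each target, each generator is supported in one of $O(1/b)$ fixed boxes $Q$ of side $O(b)$. It has the form $b^{-1-d-\beta}\,\mathbb I_Q\,f$, where $f$, after rescaling $Q$, lies in a fixed $C^{d+1}$ ball. Moreover, $\Pr\{(Z,X)\in Q\}\lesssim b^{1+d}$.

**Terms without $g$.** Apply (8) with $w=\mathbb I_QY$ and with $w=\mathbb I_Q(X-x_0)^\nu$. The resulting errors are $O(\xi_b)$.

For $hA$, truncate $A$ at $C\log n$. By Assumption 3.2, for large $C$ no observation is affected with probability at least $1-n^{-2}$, and the expectation changes by at most $1/n$. Conditional independence gives $\mathbb E[A^2\mid Z,X]\lesssim1$. Apply (8) to the truncated $\mathbb I_QA/(C\log n)$, with $\sigma^2=b^{1+d}/\log^2n$. The error is again $O(\xi_b)$.

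**Terms with $g$, for $d\ge1$.** The class $\mathcal G$ lies in a fixed $C^{s-1-\alpha}$ ball on $[-K,K]\times[0,1]^d$. Its entropy exponent $(d+1)/(s-1-\alpha)$ is below two. For $i=0,1$, apply (8) to the products $fg$ with $w=\mathbb I_QS^i$. This bounds $|(\mathbb E_n-\mathbb E)[hS^ig]|$ by $C\xi_b$.

**Terms with $g$, for $d=0$.** Let $g_j$ be the average of $g$ on dyadic intervals of length $2^{-j}$. Then
$$\|g-g_j\|_{L^1}\le2^j\iint_{|a-a'|\le2^{-j}}|g(a)-g(a')|\,da\,da'.$$
Summing a geometric series gives
$$\sum_{j\ge0}2^{j/2}\|g-g_j\|_{L^1}\lesssim\|g\|_{W^{1/2}}\le N_b.\tag{9}$$
The absolute values of the orthonormal Haar coefficients at level $j$ sum to at most $2^{j/2}\|g-g_j\|_{L^1}$. Thus $g^\flat=g_J$ is a combination of indicators of unit intervals and Haar functions of levels below $J$, with absolute coefficient sum $O(N_b)$.

For such a basis function $\psi$ of level $j$, apply (8) with $w=2^{-j/2}\psi(A)\mathbb I_QS^i$. The bound on the density of $(A,Z)$ allows $\sigma^2=b2^{-j}$, and $nb2^{-j}\ge\log n$ by the choice of $J$. It follows that $|(\mathbb E_n-\mathbb E)[hS^i\psi]|\lesssim\xi_b$, and hence
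$$|(\mathbb E_n-\mathbb E)[hS^ig^\flat]|\lesssim N_b\xi_b.$$
Finally, (9) gives
$$|\mathbb E[hS^i(g-g^\flat)]|\le K\|h\|_{L^1}\|g-g_J\|_{L^1}\lesssim b^{-\beta}2^{-J/2}N_b\lesssim N_b\xi_b.$$

Combining $i=0$ and $i=1$ gives uniformity in $\theta$. ∎

## D PROOF OF THEOREM 3.9

### D.1 UPPER BOUNDS

On the event of Lemma 3.8, Lemma 3.7(i) gives $\Delta(\hat h,\hat\theta)\lesssim b^s+N_b\xi_b$. For every fixed $h$, we have $\mathbb E[hY]=\mathbb E[h\,m(V)]$. Lemma 3.7(ii), Lemma 3.8 and the Lipschitz continuity of $m$ therefore give
$$\sup_{\mathcal V_0}|\hat m-m|\lesssim b^s+N_b\xi_b.$$
The complementary event contributes at most $1/n$ to the risk.

In case (i), $N_b\lesssim1$, and we take $b=(\log n/n)^{1/(2s+2\beta+d+1)}$. In case (ii), $N_b\lesssim b^{s-\alpha-1/2}\log^2(1/b)$, and we take $b=(\log^5n/n)^{1/(2\alpha+2\beta+2)}$. Both choices satisfy the conditions of Lemma 3.8 and give $N_b\xi_b\lesssim b^s$. Taking differences of $\hat m$ gives the bounds for $\tau$.

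### D.2 A REFERENCE LAW

For an integer $q\ge2$, let $\varepsilon_q$ be the centered sum of one standard Laplace variable and $q-2$ standard exponential variables, all independent. Its density $p_q$ has three properties.

**(F1)** It is positive, and $\log p_q$ is 1-Lipschitz. Convolution preserves this property of the Laplace density.

**(F2)** It has $q-2$ continuous derivatives, and it is a polynomial times an exponential on each side of the point $2-q$. Its derivatives through order $q$ are thus finite signed measures. Away from $2-q$, they are bounded by $Cp_q$.

**(F3)** For $\varphi\in C_c^\infty$, define
$$B_q\varphi(a)=\big[(1-\partial^2)(1-\partial)^{q-2}\varphi\big](a+q-2).$$
Integration by parts gives $\mathbb E[B_q\varphi(t+\varepsilon_q)]=\varphi(t)$.

Let $I\subset[0,1]$ be an interval of length $\ell$. Let $r_q(a)$ be the $L^2(I)$ distance from $t\mapsto p_q(a-t)$ to the polynomials of degree below $q$. By (F1), (F2) and Taylor's theorem, $r_q(a)\lesssim\ell^{q-1/2}$ if $a+q-2\in I$, and $r_q(a)\lesssim\ell^{q+1/2}p_q(a)$ otherwise. Hence
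$$\int\frac{r_q(a)^2}{p_q(a)}\,da\lesssim\ell^{2q}.\tag{10}$$

Under the reference law $P_0$, the vector $V$ is uniform, $A=T+\varepsilon_\alpha$ and $Z=T+\varepsilon_\beta$ with independent errors, and $S=Y$ is Bernoulli with mean $m_0(T)=1/4+T/2$. In all constructions, $Y(t)=\mathbb I\{U\le m(t,X)\}$ for an independent uniform variable $U$.

This law belongs to $\mathcal P$:

- Assumptions 3.5(a) and 3.6(a) follow from (F2) by integration by parts.
- Assumption 3.5(b) holds with $g=B_\alpha\varphi$.
- Assumption 3.6(b) holds with $h=B_\beta k$. Here $k$ is a smooth kernel of bandwidth $b$ at $v_0$, with integral one and vanishing moments of positive order below $s$.

The remaining assumptions are immediate. Here and below, the constants in these verifications do not depend on $K$, so the laws lie in $\mathcal P$ once $K$ is large.

Put $M=\alpha+\beta$. Fix a nonzero $\Psi\in C_c^\infty((-1/2,1/2))$ orthogonal to all polynomials of degree at most $2M+1$. A derivative of order $2M+2$ of a smooth bump will do.

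### D.3 LOWER BOUND IN CASE (i)

**Construction.** Choose $\asymp1/\ell$ disjoint intervals $I_i\subset[1/3,2/3]$ of length $\ell$, with centers $t_i$. Let $x_*$ be the center of the covariate cube, and set
$$\delta_i(l,x)=c\,\ell^s\,\Psi\Big(\frac{l-t_i}{\ell}\Big)\prod_{j=1}^d\Psi\Big(\frac{x_j-x_{*j}}{\ell}\Big),\qquad \vartheta_i(l,x)=l+\delta_i(l,x).$$
For small $\ell$, the map $(l,x)\mapsto(\vartheta_i(l,x),x)$ is a diffeomorphism of the unit cube. It and its inverse have bounded $C^s$ norms, and $\vartheta_i(\cdot,x)$ maps $I_i$ onto itself.

Fix $w\in C_c^\infty((3,4))$ with $\int w=0$ and $\int aw(a)\,da=1$. Under $P_i$, draw $(L,X)$ uniformly and put $T=\vartheta_i(L,X)$. Given $(L,X)$, draw independently
$$Y\sim\mathrm{Bernoulli}(m_0(L)),\qquad Z=L+\varepsilon_\beta,\qquad A\text{ with density }p_\alpha(a-L)+\delta_i(L,X)w(a).$$
The last expression is a positive density for small $\ell$, and its mean is $T$. The curve is $m_i(t,x)=m_0(\vartheta_i^{-1}(t,x))$, with the inverse taken in the first argument. These curves are pairwise separated by a constant multiple of $c\ell^s$ in sup norm, and so are their contrasts.

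**Membership in $\mathcal P$.** Only the order conditions need comment.

*Assumption 3.5(a).* In the coordinates $(l,x)$, $\bar g$ is its reference value plus $\delta_i(l,x)\int g(a,x)w(a)\,da$. Integration by parts bounds the $C^{s-1}$ norm of this addition by $C\|g\|_\alpha$. The change of coordinates preserves the bound.

*Assumption 3.5(b).* Take $g=B_\alpha[\varphi(\vartheta_i(\cdot,x),x)]$. It vanishes for $a\ge2$, so $\int gw=0$ and $\bar g=\varphi$. The bound on $\|g\|_\alpha$ follows from the chain rule.

If $d=0$, we also need composition with $\vartheta_i$ to be bounded on $W^{\alpha+1/2}$. Each derivative of $\varphi\circ\vartheta_i$ of order at most $\alpha$ is a sum of terms $\varphi^{(j)}\circ\vartheta_i$, $j\le\alpha$, multiplied by functions bounded in $C^\rho$, where $\rho=\min(1,s-\alpha)>1/2$. Directly from its definition, the $W^{1/2}$ norm is stable under bi-Lipschitz changes of variable and under such multiplications.

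*Assumption 3.6.* Part (a) is unchanged, since $(T,X)$ and $(L,X)$ determine each other. For part (b), use the reference weight centered at the preimage of $v_0$. Each monomial $(v-v_0)^\nu$ is a bounded $C^s$ function of $(l,x)$, so the moment errors are $O(b^s)$. The change of coordinates is Lipschitz, which gives the second inequality.

**Distance.** Write $q_y(l)=m_0(l)^y(1-m_0(l))^{1-y}$, an affine function of $l$. The observed densities under $P_i$ and $P_0$ differ by
$$w(a)\int\delta_i(l,x)\,q_y(l)\,p_\beta(z-l)\,dl.$$
The function $\delta_iq_y$ is orthogonal to polynomials of degree below $\beta$. By Cauchy–Schwarz, the integral is $O(c\,\ell^{s+1/2}r_\beta(z))$. It vanishes outside a set of $x$ of volume at most $\ell^d$.

By (F1), the observed density under $P_0$ is at least a constant times $p_\alpha(a)p_\beta(z)$. Thus (10) gives
$$\mathrm{KL}(P_i,P_0)\le\chi^2(P_i,P_0)\lesssim c^2\ell^{2s+2\beta+d+1}$$
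for the observed laws.

Take $\ell=(\log n/n)^{1/(2s+2\beta+d+1)}$. For small fixed $c$, the $n$-sample divergences are at most one tenth of the logarithm of the number of alternatives. Fano's method (Tsybakov, 2009, Theorem 2.5) then gives risk $\gtrsim\ell^s$, for both $m$ and $\tau$.

### D.4 LOWER BOUND IN CASE (ii)

**Construction.** Let $I$ be the interval of length $\ell$ centered at $1/2$, and put $\delta(t)=\ell^s\Psi((t-1/2)/\ell)$. Let $\Pi$ be the orthogonal projection in $L^2[0,1]$ onto
$$\{\delta p:\ p\text{ a polynomial of degree at most }M\},$$
and define the reflection $R=\mathrm{Id}-2\Pi$. It is self-adjoint and $R^2=\mathrm{Id}$. By the vanishing moments of $\Psi$,
$$Rp=p\quad(\deg p\le M+1),\qquad R(\delta p)=-\delta p\quad(\deg p\le M).\tag{11}$$
The integral kernel of $\Pi$ is $\ell^{-1}$ times a fixed smooth function rescaled to $I\times I$. Hence, for each fixed $j$,
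$$\|(\Pi f)^{(j)}\|_\infty\lesssim\ell^{-1-j}\inf_{\deg p\le M}\|f-p\|_{L^1(I)}.\tag{12}$$

We compare two laws with $T$ uniform and $S=Y$ binary.

- Under $P_+$, the curve is $m_+=m_0+\delta$ and the errors are those of $P_0$.
- Under $P_-$, the curve is $m_-=m_0-\delta$. Given $T=t$, the surrogate and proxy have densities $R[p_\alpha(a-\cdot)](t)$ and $R[p_\beta(z-\cdot)](t)$.

By (F1) and (12), the new densities equal the reference densities times $1+O(\ell)$. They are therefore positive for small $\ell$ and satisfy the tail and density bounds. Since $R$ fixes the functions $1$ and $t$, they integrate to one and the surrogate is unbiased. Both curves have bounded $C^s$ norm and slope at least $1/4$ for small $\ell$.

**Membership in $\mathcal P$.** The law $P_+$ is covered by Appendix D.2. Under $P_-$, each barred function is $R$ applied to its reference value.

The operator $\Pi$ is bounded on $L^1$, $C^{s-1}$ and $W^{\alpha+1/2}$, uniformly in $\ell$. The first two claims follow from (12) and Taylor's theorem, since $s\le M$. For the third, approximate $f^{(\alpha)}$ by its average on $I$ and integrate $\alpha$ times. This gives
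$$\inf_{\deg p\le\alpha}\|f-p\|_{L^1(I)}\lesssim\ell^{\alpha+1/2}\|f\|_{W^{\alpha+1/2}},$$
and (12) and (6) finish the argument. Assumptions 3.5(a) and 3.6(a) follow. Assumption 3.5(b) holds with $g=B_\alpha R\varphi$.

For Assumption 3.6(b), let $k$ be the reference kernel of bandwidth $b$ at $t_0$.

- If $b\le\ell$, take $h=B_\beta Rk$, so that $\bar h=k$. By (12), a partition of unity at scale $b$ writes $\Pi k$ as $O(\ell/b)$ bumps with coefficients $O(b/\ell)$. Thus $h\in\mathcal H_b$.
- If $b>\ell$, take $h=B_\beta k$, so that $\bar h=k-2\Pi k$. The extra term has bounded $L^1$ norm and vanishing moments of every order below $s$. It is either zero or supported within $2b$ of $t_0$.

In both cases the required inequalities hold.

**Distance.** Put $f_a=p_\alpha(a-\cdot)$ and $f'_z=p_\beta(z-\cdot)$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2[0,1]$. Because $R$ is orthogonal, the density of $(A,Z)$ is $\langle f_a,f'_z\rangle$ under both laws. The densities of $(Y,A,Z)$ therefore differ by
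$$\pm\langle Ef_a,f'_z\rangle,\qquad E=R\,m_-\,R-m_+,$$
where $m_\pm$ act by multiplication.

The operator $E$ is self-adjoint and vanishes on functions supported outside $I$. Subtracting the constant $m_0(1/2)$ from both curves leaves it unchanged, so its operator norm is $O(\ell)$. By (11), every polynomial $p$ of degree at most $M$ satisfies
$$R\,m_-\,Rp=R(m_0p-\delta p)=m_0p+\delta p=m_+p.$$
Thus $Ep=0$. We may subtract the best polynomial approximations on $I$ from both arguments, which gives
$$|\langle Ef_a,f'_z\rangle|\lesssim\ell\,r_\alpha(a)\,r_\beta(z).$$

The observed density under $P_+$ is at least a constant times $p_\alpha(a)p_\beta(z)$. Applying (10) twice,
$$\chi^2(P_-,P_+)\lesssim\ell^{2\alpha+2\beta+2}.$$
Take $\ell=c\,n^{-1/(2\alpha+2\beta+2)}$ with $c$ small. By Pinsker's inequality, the two $n$-sample laws are at total variation distance at most $1/2$. Their curves differ by $\asymp\ell^s$ in sup norm, and so do their contrasts. Le Cam's two-point bound gives risk $\gtrsim n^{-s/(2\alpha+2\beta+2)}$. ∎
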